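# Reference Classes Within $n^{0.21k}$ of the Best $k$-DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference class for a query point is a sizable subpopulation that contains the point and on which a prediction is reliable. Juba and Li (2020) showed how to find one whose loss is within a factor $\tilde O(n^{k/2})$ of that of the best $k$-DNF. Later work on red-blue set cover lowers the factor to $\tilde O(n^{k/3})$, and a hardness conjecture for that problem rules out exponents below $1/4$. We give a polynomial-time algorithm with factor $\tilde O(n^{0.21k})$ for every distribution and every bounded loss. It avoids the set cover barrier by returning a circuit, as the definition of the task allows. The same method agnostically learns disjunctions within a factor $\tilde O(n^{0.21})$.

## Introduction

A predictor with small average loss may be of little use for the particular case in front of us, and one with large average loss may be excellent for it. To tell which, we look for a population that contains the case, is large enough to learn from, and has small loss. Juba (2016) and Hainline et al. (2019) made this a learning problem in which the population found must compete with the best one described by a $k$-DNF. The central question is how much larger its loss must be if the learner runs in polynomial time.

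Let $N=O(n^k)$ be the number of terms with at most $k$ literals over $n$ attributes. The first algorithms lost a factor $O(N)$. Juba and Li (2020, Theorem 14), building on Peleg (2007) and Zhang, Mathew, and Juba (2017), reduced this to $\tilde O(N^{1/2})$. The difficulty is that the best formula may be cheap only because many of its terms incur their loss on the same examples.

**Our contribution** We obtain the factor $\tilde O(N^{0.21})$ (Theorem 13). From the sample we compute a polynomial-size *dictionary* of events. Every union of terms can be covered by dictionary events whose losses, simply added up, exceed the loss of the union by at most this factor. Greedy set cover then finds the reference class.

We build the dictionary by repeatedly improving an exponent. If the terms of the optimal formula overlap little, the second moment method shows that their losses can be added. Otherwise the overlaps define a graph on the terms, and each of its neighborhoods is a smaller instance. We show that we succeed unless the terms satisfied by a typical example are spread over many neighborhoods, and likewise for the terms of the optimal formula. There are too few terms for both to hold.

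**Relationship to other work** The best earlier bound we know follows from the $\tilde O(N^{1/3})$-approximation of Chlamtáč, Makarychev, and Vakilian (2023) for partial red-blue set cover with $N$ sets. They also show that red-blue set cover is hard to approximate within $N^{1/4-\eta}$ under the hypergraph Dense versus Random conjecture of Chlamtáč, Dinitz, and Makarychev (2017).

For two-sided agnostic learning of disjunctions, Awasthi, Blum, and Sheffet (2010) obtain the factor $n^{1/3+\eta}$ with an improper hypothesis. Diakonikolas, Kane, and Ren (2025) give tradeoffs between the factor and the running time. Huang and Juba (2025) study halfspace reference classes under distributional assumptions.

Several of our tools are borrowed.

- Paying once for all points of high degree is Peleg's idea.
- Passing to a neighborhood comes from the log-density method (Bhaskara et al. 2010) and the two papers of Chlamtáč et al.
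- The second moment bound for a union is due to Chung and Erdős (1952).
- Removing dense pieces until none remains is in the spirit of the decompositions of Abboud et al. (2024).

## Preliminaries

We use the weighted task of Hainline et al., as stated by Juba and Li (2020, Definition 3). A $0/1$ loss gives the unweighted task with errors.

**Definition 1** *In* weighted $k$-DNF reference class search *we are given a query $x^*\in\{0,1\}^n$, parameters $\epsilon_0>0$ and $\mu,\gamma,\delta\in(0,1)$, and examples $(x,w)$ from an arbitrary distribution on $\{0,1\}^n\times[0,b]$. Some $k$-DNF $h^*$ has $h^*(x^*)=1$, $\Pr[h^*=1]\ge\mu$ and $\mathbb E[w\mid h^*=1]\le\epsilon^*$. With probability $1-\delta$ we must return a circuit $h$ with*
$$h(x^*)=1,\qquad \Pr[h=1]\ge(1-\gamma)\mu,\qquad \mathbb E[w\mid h=1]\le\alpha\max\{\epsilon^*,\epsilon_0\}.$$
*The time must be polynomial in $n$, $\max\{b,1/b\}$, $1/\epsilon_0$, $1/\mu$, $1/\gamma$ and $1/\delta$. We call $\alpha$ the* approximation factor.

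Most of our work concerns a fixed set $X$ of $m$ points with integer weights $\omega(x)\in[1,W]$. Write $\int g=\sum_x\omega(x)g(x)$.

A *system* is a family $\mathcal T=(T_i)_{i\in I}$ of subsets of $X$. Its *edges* are the pairs $(x,i)$ with $x\in T_i$. The edge $(x,i)$ has weight $\omega(x)$, and $\|\mathcal T\|$ is the total edge weight. For $Y\subseteq I$ let $\deg_Y(x)=|\{i\in Y:x\in T_i\}|$. The *degree* of $x$ is $\deg_I(x)$.

Logarithms are binary. Fix $L=\lceil\log(mWN)\rceil+3$, where $N$ is the number of sets in the outermost system. We write $F\lesssim F'$ for $F\le L^CF'$, and $f\preceq f'$ for $f\le f'+C\log L$. Here $C$ is a constant that may differ between occurrences. All recursion below has constant depth.

An algorithm *forms* a subset of $X$ by applying a threshold gate to input sets, earlier formed sets, and their complements. This includes unions and intersections.

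## Dictionaries and packings

A *dictionary* $\mathcal G$ consists of all sets that an algorithm is given or forms, including those formed in its subroutine calls. We state the covering property we need in dual form.

**Definition 2** *A* demand *$\nu$ is a nonnegative function on the edges of a system. Its total is $|\nu|$, and $\nu(G)$ is its total on edges $(x,i)$ with $x\in G$. Let $U(\nu)$ be the union of the sets $T_i$ whose edges carry positive demand. The demand is* bounded *by $\mathcal G$ if $\nu(G)\le\omega(G)$ for all $G\in\mathcal G$.*

*A* packing of size $z$ *for $\nu$ is a nonnegative combination $g$ of indicators of sets $G\in\mathcal G$ with $G\subseteq U(\nu)$, such that*
$$\int\min\{g,1\}\ge z\qquad\text{and}\qquad\int g\lesssim z .$$

A packing of size $z$ certifies that $\omega(U(\nu))\ge z$. Our induction will use the certificate as well as the inequality.

**Definition 3** *A pair $(u,v)$ of nonnegative numbers is* achievable *if some deterministic polynomial-time algorithm does the following. Given a system of $N$ sets with maximum degree $\Delta$, it builds a dictionary, forming $\mathrm{poly}(N,L)$ sets. Every demand $\nu$ bounded by this dictionary has a packing of size $\gtrsim|\nu|/(N^u\Delta^v)$. We call the output a* $(u,v)$-dictionary.

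We often use the following observation. Suppose $\nu$ is bounded by $\mathcal G$, and $\nu'\le\nu$ is a demand on a subsystem whose dictionary is part of $\mathcal G$. Then $\nu'$ is bounded by that dictionary, and its packings are packings for $\nu$.

**Lemma 4**

(a) *A packing can be scaled to any smaller size.*

(b) *Let $g_j$ be packings of sizes $z_j$, and let $\lambda_j\ge0$ satisfy $\sum_{j:g_j(x)>0}\lambda_j\le1$ for every $x$. Then $\sum_j\lambda_jg_j$ is a packing of size $\sum_j\lambda_jz_j$.*

(c) *The achievable pairs form a convex, upward closed set that contains $(0,1)$ and $(1,0)$.*

**Proof:** Part (b) follows from $\sum_j\lambda_j\min\{g_j,1\}\le\min\{\sum_j\lambda_jg_j,1\}$, and (a) is a special case. For convexity, take the union of two dictionaries.

For $(0,1)$, sum $\mathbf 1_{T_i}/\Delta$ over the indices with positive demand. The sum is at most $1$ everywhere, and its integral is at least $|\nu|/\Delta$. Since $\Delta\le N$, this also gives $(1,0)$. ∎

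For a system $(B_j)_{j\in I}$, a nonempty set $G$ and $q\in\{1,\frac12,\dots,2^{-L}\}$, define the *level set*
$$Y(G,q)=\{j\in I:\ \omega(G\cap B_j)\ge q\,\omega(G)\}.$$
The next lemma says that packings either add up or reveal a useful level set.

**Lemma 5** *Let $J\subseteq I$ be nonempty and let $K>0$. For each $j\in J$ let $g_j$ be a packing of size $z$ that vanishes outside $B_j$ and uses at most $R$ sets. Then one of the following holds.*

- *There is a packing of size $\gtrsim|J|z/K$.*
- *Some set $G$ used in these packings has $\omega(G)\ge z/(2R)$ and satisfies $q\,|J\cap Y(G,q)|\gtrsim K$ for some $q$.*

**Proof:** Cap the coefficients of each $g_j$ at $1$, which does not change $\min\{g_j,1\}$. Then drop the sets of weight below $z/(2R)$. Each $g_j$ is still a packing of size $z/2$.

Put $g=\sum_{j\in J}g_j$, $\bar g=\sum_{j\in J}\min\{g_j,1\}$ and $Z=\sum_{j\in J}\mathbf 1_{B_j}$. Then $\bar g\le\min\{g,Z\}$. If $\int_{Z\le K}\bar g\ge|J|z/4$, then $g/K$ is the required packing.

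Otherwise $\int gZ\ge K|J|z/4\gtrsim K\int g$. By averaging, some set $G$ that is used has $\sum_{j\in J}\omega(G\cap B_j)\gtrsim K\omega(G)$. The nonzero ratios $\omega(G\cap B_j)/\omega(G)$ fall into at most $L$ dyadic classes. The class contributing most gives $q$. ∎

## Improving the exponent

Throughout this section fix achievable rational pairs $(c,0)$ and $(u,v)$, and a rational $\kappa$, with
$$0<c\le1,\qquad u+v\le1,\qquad 0\le\kappa\le\min\{c,\tfrac12\},\qquad(1+\kappa)v\ge2\kappa .$$
Also fix a target ratio $A$, a power of two with $1\le A\lesssim N$. Call a demand *served* if it has a packing of size $\gtrsim|\nu|/A$. All demands are assumed to be bounded by the dictionary under construction. The constants hidden in the inequalities below do not depend on $A$.

### Splitting the edges into blocks

Algorithm 1 extracts a *block* of edges. It works on a copy of the system, and $T_i$ always denotes the current set in that copy.

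The copy has at most $M$ sets, each of weight at most $\rho$, and its degrees are at most $\Delta$. For $p\in\{1,\frac12,\dots,\frac1M\}$ define a graph on the indices, with loops allowed, by
$$\Gamma_p(j)=\{i:\ \omega(T_i\cap T_j)\ge p\rho\}.$$
For a bound $d$ on the degrees of this graph, put
$$a=\log A,\quad\ell=\log M,\quad e=\log d,\quad P=\log\tfrac1p,\quad Q=e-P-a,$$
$$s_1=\log\frac{\Delta}{pd},\qquad\Psi=\Big(1+\kappa+\frac\kappa c\Big)a-\kappa\ell .$$
Call $(p,d)$ *tame* if $d<1$ or
$$(1-\kappa)s_1\ \succeq\ \Psi-(1-2\kappa)\min\{P,ce\}-2\kappa P-\kappa ce. \tag{1}$$
The constant hidden in (1) is the one supplied by Lemma 9, whose proof does not use tameness.

Both of our algorithms compute dictionaries for small subsystems called *patches*. Let $R=\mathrm{poly}(N,L)$ bound the size of such a dictionary. A *source* is a set in a current patch dictionary that has weight at least $\rho/(L^CMR)$. We choose this $C$ large enough that the sets returned by Lemma 5 below are sources. This is possible because we apply that lemma only with $z\gtrsim\rho/M$.

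> **Algorithm 1: Extract a block**
>
> **Input:** a system $\mathcal T$ with at least one edge.
> **Output:** a peeled, rich or tame block.
>
> 1. Classify the edges $(x,i)$ by $\omega(T_i)$ and by the degree of $x$, both rounded up to powers of two. Keep the heaviest class. Call its rounded values $\rho$ and $\Delta$, its weight $\Omega$, and its point set $X_0$. Let $M$ be its number of indices, rounded up to a power of two. Set $d_p=M$ for every $p$.
> 2. While some $(p,d_p)$ is not tame, choose such a $p$. Call an edge $(x,i)$ *rich* if $\deg_{\Gamma_p(i)}(x)\ge pd_p/2$.
>    - If the rich edges weigh at most $\Omega/(4L^2)$, delete them, halve $d_p$, and start the next iteration.
>    - Otherwise compute a $(c,0)$-dictionary for every patch $(T_i\cap T_j)_{i\in\Gamma_p(j)}$. Look for a source $G$ and a nonempty index set $Y$ with
>    $$\sum_{j\in Y}\omega(G\cap T_j)\ge 2\,\omega(G)\,\Delta|Y|^c/A. \tag{2}$$
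>    - If there is none, return the rich edges as a *rich block*.
>    - If there is one, let $E=\{x:\deg_Y(x)\ge\Delta|Y|^c/A\}$ and *peel* (remove) all edges in $E\times Y$. If the edges peeled so far weigh at least $\Omega/4$, return them as a *peeled block*.
> 3. Delete the sets of weight below $\Omega/(4M)$. Return the remaining edges as a *tame block*.

**Lemma 6** *Algorithm 1 runs in polynomial time, forms $\mathrm{poly}(N,L)$ sets, and returns a block of weight $\gtrsim\|\mathcal T\|$. Throughout, $|\Gamma_p(j)|\le d_p$ for all $p$ and $j$. Every set in a tame block has weight $\gtrsim\rho$. Every demand $\nu$ on the block satisfies*
$$|\nu|\le\omega(X_0)\lesssim M\rho/\Delta. \tag{3}$$

**Proof:** Step 1 gives
$$\|\mathcal T\|/L^2\le\Omega\le M\rho\le4\|\mathcal T\|\qquad\text{and}\qquad\Delta\,\omega(X_0)\le2\|\mathcal T\|.$$
These imply (3) and $\Omega/(4M)\gtrsim\rho$.

After the rich edges are deleted, the overlaps of $T_i$ with its former neighbors sum to at most $\rho pd_p/2$. So $i$ keeps at most $d_p/2$ neighbors, and the degree bound is maintained. There are at most $L^2$ halvings, which delete weight at most $\Omega/4$ in total. Hence a tame block weighs at least $\Omega/4$. The other two kinds of block are heavy enough by construction.

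To test (2) for a given $G$ and $|Y|$, take the indices with the largest overlaps. By (2), each peeling removes weight at least $\omega(G)/A$. Since $G$ is a source and $\Omega\le M\rho$, there are $\mathrm{poly}(N,L)$ peelings. ∎

**Lemma 7** *Add a $(c,0)$-dictionary for the edges removed by each peeling. Then every demand on a peeled block is served.*

**Proof:** If the peeling $(E,Y)$ carries demand $\nu'$, it has a packing inside $E$ of size $\gtrsim|\nu'|/|Y|^c$. Give this packing the coefficient $|Y|^c/A$.

A point of $E$ loses at least $\Delta|Y|^c/A$ edges in this peeling, and it began with at most $\Delta$. So the coefficients at any point sum to at most $1$, and Lemma 4(b) applies. ∎

The analyses of the other two kinds of block end with the same calculation.

**Lemma 8** *Suppose that real numbers $s,s',y,f,f',\theta$ satisfy*
$$s'\succeq0,\qquad s'\succeq a-c(\ell-y),\qquad s'\preceq s-a+f,\qquad y-2s'\succeq3a-s-2\theta-f'.$$
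*Then $(1-\kappa)s\succeq\Psi-(1-2\kappa)f-2\kappa\theta-\kappa f'$.*

**Proof:** The first two inequalities, with weights $1-\kappa/c$ and $\kappa/c$, give $s'\succeq\kappa a/c-\kappa\ell+\kappa y$. Subtract $2\kappa s'$ from both sides and use the other two inequalities:
$$(1-2\kappa)(s-a+f)\succeq\kappa a/c-\kappa\ell+\kappa(3a-s-2\theta-f').$$
This rearranges to the claim. ∎

### Rich blocks

For a rich block, consider the current system at the moment the block is returned. For each source $G$, each level set $Y=Y(G,q)$ of this system, and each integer $0\le h\le M$, form $H=\{x:\deg_Y(x)>h\}$. Add a $(c,0)$-dictionary for every patch with the points of $H$ removed.

**Lemma 9** *For a demand $\nu$ on a rich block with parameters $p$ and $d=d_p$, either $\nu$ is served or (1) holds.*

**Proof:** Put $\Lambda=|\nu|$ and $t=pd/2$. For $j\in\Gamma_p(i)$ with $x\in T_j$ define
$$\nu_j(x,i)=\frac{t\,\nu(x,i)}{\deg_{\Gamma_p(i)}(x)},$$
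and let $\nu_j$ be zero elsewhere. Then $\nu_j$ is a demand on the patch at $j$. Since all edges of the block are rich, $\nu_j\le\nu$ and $\sum_j\nu_j=t\nu$.

By dyadic bucketing there are $\beta$ and $J$ with $\beta\le|\nu_j|\le2\beta$ for $j\in J$, and $|J|\beta\gtrsim t\Lambda$. Note that $\beta\le\nu(T_j)\le\rho$.

*Step 1: a level set.* Each $j\in J$ has a packing inside $T_j$ of size $\gtrsim\beta/d^c$, from its patch dictionary. It also has one of size $p\rho$, namely a scaled indicator of $T_i\cap T_j$ for any $i$ on which $\nu_j$ is positive. Put $z=\max\{p\rho,\beta/d^c\}$.

Scale the packings to a common size $\gtrsim z$. Apply Lemma 5 with $B_j=T_j$ and $K=|J|zA/\Lambda$. Unless $\nu$ is served, we get a source $G$ and a level set $Y=Y(G,q)$ such that $r'=|J\cap Y|$ satisfies
$$qr'\gtrsim K\gtrsim tAz/\beta\ge tA/\min\{1/p,d^c\}. \tag{4}$$
Degrees are at most $\Delta$ and (2) fails, so
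$$q|Y|\le\min\{\Delta,\ 2\Delta|Y|^c/A\}. \tag{5}$$

*Step 2: $J$ is sparse in $Y$.* Let $h=2t|Y|\rho/(r'\beta)$ and $H=\{x:\deg_Y(x)>h\}$. This is one of the sets we formed, so
$$\sum_j\nu_j(H)\le t\,\omega(H)\le t|Y|\rho/h=r'\beta/2 .$$
Thus the patches at $j\in J\cap Y$ carry total demand at least $r'\beta/2$ outside $H$. They have packings inside the sets $T_j\setminus H$, of total size $\gtrsim r'\beta/d^c$.

No point lies in more than $h$ of these sets. Lemma 4(b) therefore gives a packing of size $\gtrsim r'\beta/(d^ch)$. So $\nu$ is served unless
$$r'^2\beta^2\le t|Y|\rho\,d^c\Lambda/A. \tag{6}$$

*Step 3: conclusion.* By (4) and (6), $t^2A^2z^2\lesssim q^2t|Y|\rho\,d^c\Lambda/A$. Using $z\ge p\rho$ and (3), we obtain
$$\frac{q^2|Y|M}{\Delta^2}\gtrsim\frac t\Delta\cdot\frac{A^3p^2}{d^c}. \tag{7}$$
Take
$$s=s_1,\quad s'=\log\frac{\Delta}{q|Y|},\quad y=\log\frac M{|Y|},\quad f=\min\{P,ce\},\quad f'=ce,\quad\theta=P.$$
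Inequality (5) gives the first two hypotheses of Lemma 8. Inequality (4) with $r'\le|Y|$ gives the third, and (7) is the fourth. The conclusion of that lemma is (1). ∎

Algorithm 1 returns a rich block only when (1) fails. Hence every demand on a rich block is served.

### Tame blocks

Lemma 9 used the neighbors of a term among the terms satisfied by one point. We now use its neighbors among the terms that carry demand.

On a tame block, let $\Gamma_p$ denote the graphs of the block itself. Run Algorithm 2 for every $p$, every power of two $\Delta'\le M$, and all integers $\Delta^*,\tau\in[1,M+1]$. Larger values of $\Delta^*$ or $\tau$ give the same run as $M+1$, so the analysis may use them.

> **Algorithm 2: Dictionary for a tame block**
>
> **Input:** a tame block and parameters $p,\Delta',\Delta^*,\tau$.
> **Output:** all sets formed below.
>
> 1. For each $j$ let $B_j=\{x:\Delta'/2<\deg_{\Gamma_p(j)}(x)\le\Delta'\}$. Form the set of points lying in more than $\Delta^*$ of the $B_j$, and remove it from every $B_j$.
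> 2. Compute a $(u,v)$-dictionary for every patch $(T_i\cap B_j)_{i\in\Gamma_p(j)}$. If some source $G$ has a level set $Y=Y(G,q)$ of the system $(B_j)$ with $q^2|Y|\ge\tau$, do the following and repeat this step.
>    - Start from $E=G$ and $Y'=Y$. Repeatedly discard points of $E$ lying in fewer than $q|Y|/4$ sets $B_j$ with $j\in Y'$, and indices $j\in Y'$ with $\omega(E\cap B_j)<q\,\omega(G)/4$.
>    - For each $j\in Y'$ call $F=E\cap B_j$ a *piece of $E$ at $j$*. Compute a $(u,v)$-dictionary for $(T_i\cap F)_{i\in\Gamma_p(j)}$, and remove $F$ from $B_j$.
> 3. For every final source $G$ and every $q$, compute a $(c,0)$-dictionary for $(T_i)_{i\in Y(G,q)}$.

In the system $(B_j)$, the edges between $G$ and $Y$ weigh at least $q|Y|\omega(G)$. Discarding loses at most $q|Y|\omega(G)/2$ of this weight. So each repetition removes weight at least $\omega(G)/2$ from a total of at most $M^2\rho$, and there are $\mathrm{poly}(N,L)$ repetitions.

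The resulting $E$ consists exactly of the points of $G$ that lie in at least $q|Y|/4$ sets $B_j$ with $j\in Y'$. It can therefore be formed with two gates.

**Lemma 10** *For a demand $\nu$ on a tame block, either $\nu$ is served, or there are a pair $(p,d)$ satisfying (1) and a number $s_2$ such that*
$$Q\succeq0,\qquad s_1+s_2\preceq\ell-e-a, \tag{8}$$
$$(1-\kappa)s_2\succeq\Psi-(1+\kappa)(ue+vQ). \tag{9}$$

**Proof:** Bucket the indices by their demand and then decrease $\nu$. At the cost of a factor $O(L)$ in $|\nu|$, we may assume that each index in some set $S$ carries demand $\nu_0$ and that no other index carries any. Put $r=|S|$, $\Lambda=r\nu_0$ and $K_0=A\rho/\nu_0$. Since $\nu_0\le\rho$, we have $K_0\ge A$.

*Step 1: choosing $p$.* For each $p$, put symmetric weights $\lambda_{ij}\in[0,1]$ on the pairs of $S$ that are adjacent in $\Gamma_p$. Maximize their sum subject to $\sum_j\lambda_{ij}\le K_0/p$ for every $i$. Call $i$ *saturated* if its constraint is tight. Adjacent unsaturated indices have $\lambda_{ij}=1$, so an unsaturated index has at most $K_0/p$ unsaturated neighbors.

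Suppose that fewer than $r/(2L)$ indices are saturated for each $p$. Then at least $r/2$ indices are never saturated. Let $Z$ be the sum of $\mathbf 1_{T_i}$ over them. We have $\int Z\gtrsim r\rho$, and grouping the overlaps dyadically gives $\int Z^2\le r\rho(1+2LK_0)$.

Let $g=Z\cdot\int Z\big/\big(2\int Z^2\big)$. Since $\min\{g,1\}\ge g-g^2$, this is a packing of size $\frac12\int g\gtrsim r\rho/K_0=\Lambda/A$. So $\nu$ is served.

We may therefore fix a $p$ whose set $J$ of saturated indices has $|J|\ge r/(2L)$. Put $t=K_0/p$, $d=d_p$ and $s_2=\log(r/t)$. Then $d\ge t\ge A\ge1$, so the tame pair $(p,d)$ satisfies (1). Also $2^{s_1+s_2}=\Delta\Lambda/(dA\rho)$, so (3) gives the second part of (8).

For $j\in J$ let $\nu_j(x,i)=\lambda_{ij}\nu(x,i)$, with $\lambda_{ij}=0$ for nonadjacent pairs. Then
$$\nu_j\le\nu,\qquad\sum_{j\in J}\nu_j\le t\nu,\qquad|\nu_j|=\beta:=t\nu_0=A\rho/p.$$

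*Step 2: choosing the run.* The sets $B_j$ as first defined have weight at most $\sigma=2d\rho/\Delta'$. Choose $\Delta'$ so that
$$\sum_{j\in J}\nu_j(B_j)\gtrsim r\beta=t\Lambda .$$
Some $j$ then has $\beta\lesssim\nu_j(B_j)\le\sigma$. Since $\sigma/\beta=2pd/(A\Delta')$, we get $Q\succeq\log\Delta'\ge0$. This completes (8). Put
$$\pi=d^u\Delta'^{\,v},\qquad z=\beta/\pi,\qquad\Theta=\sigma/z,$$
$$\Delta^*=\lceil L^CM\sigma/\Lambda\rceil,\qquad\tau=\lceil\Theta\Delta^*/A\rceil .$$
We have $z\gtrsim\rho/M$, $\Theta\gtrsim1$ and $M\sigma/\Lambda\gtrsim t\ge A$. The rounding is therefore harmless, and
$$\tau\lesssim\Theta M\sigma/(\Lambda A). \tag{10}$$

The points removed in step 1 of this run weigh at most $M\sigma/\Delta^*\le\Lambda/L^C$. They carry at most $t\Lambda/L^C$ of the demand $\sum_j\nu_j$. For $C$ large enough, the $\nu_j$ therefore put total demand $\gtrsim t\Lambda$ either on their pieces or on their final sets $B_j$.

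*Step 3: the demand is on the pieces.* Call a piece $F$ at $j\in J$ *dense* if $\nu_j(F)\ge\omega(F)\beta/(\sigma L^{C'})$. The pieces at $j$ are disjoint and weigh at most $\sigma$ together. So the pieces that are not dense carry at most $t\Lambda/L^{C'}$, and for large $C'$ the dense ones carry $\gtrsim t\Lambda$.

All the pieces of one set $E$ together carry at most $t\nu(E)\le t\,\omega(E)$. Hence the sets $E$ that have a dense piece have total weight $\gtrsim\Lambda$.

Take one dense piece of each such $E$, and let $q$ be the level used for $E$. The piece weighs at least $q\,\omega(E)/4$. Its subsystem has at most $d$ sets and degrees at most $\Delta'$, so it has a packing inside $E$ of size $\gtrsim q\,\omega(E)/\Theta$. Give this packing the coefficient $\tau/(4q\Delta^*)$.

A point of $E$ is removed from at least $q|Y|/4\ge\tau/(4q)$ sets $B_j$, and it began in at most $\Delta^*$ of them. So the coefficients at any point sum to at most $1$. Lemma 4(b) gives a packing of size $\gtrsim\tau\Lambda/(\Delta^*\Theta)\ge\Lambda/A$, and $\nu$ is served.

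*Step 4: the demand is on the final sets.* Now some $J'\subseteq J$ with $|J'|\gtrsim r$ has $\nu_j(B_j)\gtrsim\beta$ for all $j\in J'$. Each such $j$ has a packing inside $B_j$ of size $\gtrsim z$.

Scale these packings to a common size and apply Lemma 5 with $K=|J'|zA/\Lambda$. Unless $\nu$ is served, we get a level set $Y=Y(G,q)$ of a final source such that $r'=|J'\cap Y|$ satisfies
$$r'\ge qr'\gtrsim rzA/\Lambda=tA/\pi. \tag{11}$$

The indices in $J'\cap Y$ belong to $S$, so they carry demand $r'\nu_0$ under $\nu$ itself. By step 3 of Algorithm 2, $\nu$ is served unless
$$r'/r\le|Y|^c/A. \tag{12}$$

Since step 2 of the algorithm has ended, $q^2|Y|<\tau$. Together with (10) and (11), this gives
$$\frac{Mr'^2}{|Y|r^2}\gtrsim\frac{Mz^2A^2}{\tau\Lambda^2}\gtrsim\frac{zA^3}{\Lambda\Theta^2}=\frac tr\cdot\frac{A^3}{\pi\Theta^2}. \tag{13}$$

Take
$$s=s_2,\quad s'=\log\frac r{r'}\ge0,\quad y=\log\frac M{|Y|},\quad f=f'=\log\pi,\quad\theta=\log\Theta .$$
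Inequalities (12), (11) and (13) are the remaining hypotheses of Lemma 8. Since $\theta=f+Q-\log\Delta'+1$, that lemma gives
$$(1-\kappa)s_2\succeq\Psi-(1+\kappa)(ue+v\log\Delta')-2\kappa(Q-\log\Delta').$$
Finally, $Q\succeq\log\Delta'$ and $2\kappa\le(1+\kappa)v$ turn this into (9). ∎

### Putting the blocks together

For $c\in[0.21,0.25]$ define
$$\xi(c)=1.21-0.42\,\frac{1+2c}{1-2c^2},\qquad\Phi(c)=\frac{1.21}{3.21+0.42/c+\xi(c)} .$$

**Lemma 11** *Inequalities (1), (8) and (9) have the following consequences.*

(a) *If $\kappa=0$ and $(u,v)=(0,1)$, then $a\preceq\ell/4$.*

(b) *If in addition $c\le\frac12$, then $(2+c)a\preceq c\ell+(1-c)\log\Delta$.*

(c) *Let $c\in[0.21,0.25]$, $\kappa=0.21$, $v=\xi(c)/1.21$ and $u=(1-v)c/(1+2c)$. Then $a\preceq\Phi(c)\ell$. This pair $(u,v)$ is a convex combination of $(0,1)$ and $\big(\frac c{2+c},\frac{1-c}{2+c}\big)$, and it satisfies $u+v\le1$ and $(1+\kappa)v\ge2\kappa$.*

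The proof is a calculation, given in the appendix.

**Theorem 12** *The pair $(0.21,0)$ is achievable.*

**Proof:** Suppose that, for an admissible choice of $c,u,v,\kappa$, inequalities (1), (8) and (9) imply $a\preceq u'\ell+v'\log\Delta$, where $u',v'\ge0$ and $u'+v'\le1$. We claim that $(u',v')$ is achievable.

Given a system with $N$ sets and maximum degree $\Delta_{\max}$, let $A$ be $L^CN^{u'}\Delta_{\max}^{v'}$ rounded up to a power of two. Every block has $M\le2N$ and $\Delta\le2\Delta_{\max}$. So for $C$ large enough, the implied inequality fails in every block.

Run Algorithm 1, remove the returned block from the system, and repeat until no edge remains. Edge weights are positive integers with total at most $2^L$, so by Lemma 6 there are $L^{O(1)}$ blocks. Add the dictionaries specified above for each block. In all, we make $\mathrm{poly}(N,L)$ calls to the algorithms for $(c,0)$ and $(u,v)$, and we form $\mathrm{poly}(N,L)$ sets.

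Any bounded demand $\nu$ puts $\gtrsim|\nu|$ on one block. That part is served, by Lemma 7, 9 or 10 according to the kind of block. This proves the claim.

Start from Lemma 4(c). Lemma 11(a) with $c=1$ makes $(\frac14,0)$ achievable.

Next suppose that $(c,0)$ is achievable for a rational $c\in[0.21,0.25]$. Lemma 11(b) makes $\big(\frac c{2+c},\frac{1-c}{2+c}\big)$ achievable. By convexity the pair in Lemma 11(c) is achievable, and hence so is $(\Phi(c),0)$. Six rounds suffice:

| $c$ | 0.25 | 0.225 | 0.216 | 0.2123 | 0.2108 | 0.2102 |
|---|---|---|---|---|---|---|
| $\Phi(c)<$ | 0.225 | 0.216 | 0.2123 | 0.2108 | 0.2102 | 0.21 |

∎

## From dictionaries to reference classes

**Theorem 13** *Let $N$ be the number of terms with at most $k$ literals. Weighted $k$-DNF reference class search can be solved with approximation factor*
$$\alpha=N^{0.21}\,\log^{O(1)}\frac{N(1+b/\epsilon_0)}{\mu\gamma\delta},$$
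*with time and sample size polynomial in $N$, $b/\epsilon_0$, $1/\mu$, $1/\gamma$ and $\log(1/\delta)$. For fixed $k$ this is a polynomial-time $\tilde O(n^{0.21k})$-approximation.*

**Proof:** Let $X$ be a sample of size $m$, and give an example $(x,w)$ the weight $1+\lfloor w/\epsilon_0\rfloor$. Let $T_i$ be the set of examples satisfying the $i$th term, with the empty term included.

Compute a $(0.21,0)$-dictionary $\mathcal G$. For some $\alpha_0=N^{0.21}L^{O(1)}$, every demand bounded by $\mathcal G$ has $|\nu|\le\alpha_0\,\omega(U(\nu))$.

*Covering.* Let $U$ be the set of examples satisfying $h^*$. For every nonempty $V\subseteq U$ we claim that
$$\lambda:=\max_{\emptyset\ne G\in\mathcal G}\frac{|G\cap V|}{\omega(G)}\ \ge\ \frac{|V|}{\alpha_0\,\omega(U)}. \tag{14}$$
For each $x\in V$, put demand $1/\lambda$ on one edge from $x$ to a term of $h^*$. This demand is bounded by $\mathcal G$, so $|V|/\lambda\le\alpha_0\,\omega(U)$.

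For each integer $m'$ with $(1-\gamma/2)\mu m\le m'\le m$, run the greedy partial cover algorithm (Slavík 1997). It starts from $C=\emptyset$ and, while $|C|<m'$, adds the nonempty $G\in\mathcal G$ that maximizes
$$\min\{|G\setminus C|,\ m'-|C|\}/\omega(G).$$
Afterwards add the lightest term satisfied by $x^*$. Among these candidates, return the one minimizing $\omega(C)/|C|$.

Consider the run with $m'=|U|$. Apply (14) at each step to a subset of $U\setminus C$ of size $m'-|C|$. The usual harmonic sum bounds the total weight chosen by $\alpha_0(1+\ln m)\,\omega(U)$. The final term weighs at most $\omega(U)$, because some term of $h^*$ accepts $x^*$. Provided that $|U|\ge(1-\gamma/2)\mu m$, the output therefore satisfies
$$\omega(C)/|C|\le\big(\alpha_0(1+\ln m)+1\big)\,\omega(U)/|U|. \tag{15}$$

*Generalization.* Every dictionary set is a gate in one threshold circuit of size $\mathrm{poly}(N,L)$ over the terms. So the output is a circuit $h$, and $h(x^*)=1$. Both $h$ and $h^*$ lie in a class of $2^{\mathrm{poly}(N,L)}$ functions that does not depend on the sample.

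Since $L$ grows only logarithmically in $m$, Hoeffding's inequality and a union bound give a polynomial $m$ with the following property. With probability $1-\delta$, for every $h'$ in the class, the empirical means of $h'$ and $wh'$ are within $\gamma\mu/4$ and $\epsilon_0\mu$ of their expectations, respectively.

On this event $|U|\ge(1-\gamma/4)m\Pr[h^*=1]$, so (15) applies. Moreover,
$$\epsilon_0\,\omega(U)\le\epsilon_0|U|+m\big(\epsilon^*\Pr[h^*=1]+\epsilon_0\mu\big)=O(\max\{\epsilon^*,\epsilon_0\})\,|U|.$$
For the output we have
$$\Pr[h=1]\ge\frac{|C|}m-\frac{\gamma\mu}4\ge\max\Big\{(1-\gamma)\mu,\ \frac{|C|}{2m}\Big\},\qquad\mathbb E[wh]\le\frac{\epsilon_0\,\omega(C)}m+\epsilon_0\mu .$$
Combining these bounds with (15) and $|C|\ge\mu m/2$ gives $\mathbb E[w\mid h=1]=O(\alpha_0\log m)\max\{\epsilon^*,\epsilon_0\}$. ∎

## Example application: agnostic learning of disjunctions

**Corollary 14** *For any distribution on $\{0,1\}^n\times\{0,1\}$, let $\mathrm{OPT}$ be the least error of a disjunction of literals. In time $\mathrm{poly}(n,1/\eta,\log(1/\delta))$ one can find, with probability $1-\delta$, a circuit with error at most*
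$$n^{0.21}\log^{O(1)}\Big(\frac{2n}{\eta\delta}\Big)\cdot\mathrm{OPT}+\eta .$$

**Proof:** Draw $m$ examples. Give the positive ones weight $1$ and the negative ones weight $m$, and compute the dictionary for $k=1$. Run the greedy algorithm for every feasible target, counting only positive examples as covered. Return the candidate with the fewest sample errors.

Let $U$ be the set of examples accepted by the best disjunction, and suppose that it contains $m_+$ positives and $m_-$ negatives. Then $\omega(U)\le m(m_-+1)$. By (14), the run with target $m_+$ covers at least $m_+$ positives and at most $\alpha_0(1+\ln m)(m_-+1)$ negatives.

Uniform convergence to within a small multiple of $\eta/(\alpha_0\log m)$ holds for polynomial $m$, as in Theorem 13. This gives the stated error. ∎

## Discussion

The improved factor has two costs. First, our output is a circuit, whereas the algorithms based on red-blue set cover return a $k$-DNF that a person can read. Definition 1 permits circuits, and the conditional hardness of red-blue set cover suggests that some such freedom is necessary below the exponent $1/4$. Second, our time and sample bounds are polynomials of very large degree. The result shows what is possible in polynomial time, and we do not propose it as a practical method.

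## Directions for future work

The number $0.21$ lies just above a fixed point of our inequalities, and we have no reason to think it optimal. The main open question is whether every positive exponent is achievable. It would also be interesting to beat the exponent $1/4$ with a DNF of width $O(k)$ as the output.

## Appendix: proof of Lemma 11

Recall that $P+Q=e-a$ and $\log\Delta=s_1+a+Q$.

**(a)** When $\kappa=0$ and $(u,v)=(0,1)$, inequalities (1) and (9) read
$$s_1\succeq a-\min\{P,ce\},\qquad s_2\succeq a-Q .$$
Hence $\ell-e-a\succeq2a-P-Q=3a-e$, that is, $4a\preceq\ell$.

**(b)** Use (8) together with $s_1\succeq a-ce$ and $s_2\succeq a-Q$:
$$\begin{aligned}c\ell+(1-c)\log\Delta&\succeq s_1+c(s_2+e+a)+(1-c)(a+Q)\\&\succeq(2+c)a+(1-2c)Q\ \succeq\ (2+c)a .\end{aligned}$$

**(c)** Write $\xi=\xi(c)$. It decreases on $[0.21,0.25]$ and lies in $[0.49,0.56]$. So $(1+\kappa)v=\xi\in[2\kappa,1]$, and $1\ge v\ge0.4\ge(1-c)/(2+c)$.

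The equation $u=(1-v)c/(1+2c)$ describes the line through the two stated pairs. Hence $(u,v)$ lies on the segment between them, and $u+v\le1$.

We have $(1-2\kappa)\min\{P,ce\}\le(\xi-2\kappa)P+(1-\xi)ce$. So (1) and (9) give
$$(1-\kappa)s_1\succeq\Psi-\xi P-(1+\kappa-\xi)\,ce,$$
$$(1-\kappa)s_2\succeq\Psi-\xi Q-(1+\kappa-\xi)\,\frac{ce}{1+2c}.$$
The definition of $\xi$ is equivalent to
$$\xi+(1+\kappa-\xi)\Big(c+\frac c{1+2c}\Big)=1-\kappa .$$
Adding the two inequalities and using (8) therefore yields
$$(1-\kappa)(\ell-e-a)\succeq2\Psi+\xi a-(1-\kappa)e .$$
The terms in $e$ cancel, leaving $(1+\kappa)\ell\succeq(3+\kappa+2\kappa/c+\xi)a$. This is $a\preceq\Phi(c)\ell$. ∎

## References

Abboud, A.; Fischer, N.; Kelley, Z.; Lovett, S.; and Meka, R. 2024. New graph decompositions and combinatorial Boolean matrix multiplication algorithms. In *Proc. 56th STOC*.

Awasthi, P.; Blum, A.; and Sheffet, O. 2010. Improved guarantees for agnostic learning of disjunctions. In *Proc. 23rd COLT*.

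Bhaskara, A.; Charikar, M.; Chlamtáč, E.; Feige, U.; and Vijayaraghavan, A. 2010. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proc. 42nd STOC*.

Chlamtáč, E.; Dinitz, M.; and Makarychev, Y. 2017. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *Proc. 28th SODA*. arXiv:1611.07866.

Chlamtáč, E.; Makarychev, Y.; and Vakilian, A. 2023. Approximating red-blue set cover and minimum monotone satisfying assignment. In *Proc. APPROX/RANDOM*. arXiv:2302.00213.

Chung, K. L., and Erdős, P. 1952. On the application of the Borel-Cantelli lemma. *Trans. Amer. Math. Soc.* 72:179–186.

Diakonikolas, I.; Kane, D. M.; and Ren, L. 2025. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

Hainline, J.; Juba, B.; Le, H. S.; and Woodruff, D. P. 2019. Conditional sparse $\ell_p$-norm regression with optimal probability. In *Proc. 22nd AISTATS*.

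Huang, J., and Juba, B. 2025. Personalized prediction by learning halfspace reference classes under well-behaved distribution. arXiv:2509.15592.

Juba, B. 2016. Learning abductive reasoning using random examples. In *Proc. 30th AAAI*, 999–1007.

Juba, B., and Li, H. 2020. More accurate learning of $k$-DNF reference classes. In *Proc. 34th AAAI*.

Peleg, D. 2007. Approximation algorithms for the label-cover$_{\max}$ and red-blue set cover problems. *J. Discrete Algorithms* 5:55–64.

Slavík, P. 1997. Improved performance of the greedy algorithm for partial cover. *Information Processing Letters* 64(5):251–254.

Zhang, M.; Mathew, T.; and Juba, B. 2017. An improved algorithm for learning to perform exception-tolerant abduction. In *Proc. 31st AAAI*, 1257–1265.
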